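# Learning Data Manifolds by Searching One Manifold at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study maximum margin classification of $P$ data manifolds with one slack variable per manifold. The cutting plane algorithm of Chung, Cohen, Sompolinsky and Lee has an iteration bound of order $P/\delta^2$ at tolerance $\delta$, and each iteration may search all $P$ manifolds for a violated constraint. Block-coordinate methods need order $P/\delta$ searches in total. We give a randomized cutting plane algorithm whose total number of single-manifold searches is controlled by the Kolmogorov widths of the data, which it does not need to know. For $D$-dimensional manifolds of smoothness $\alpha$, the leading term is $P\delta^{-D/(D+2\alpha)}$ when $D>2\alpha$ and $P\delta^{-1/2}$ when $D<2\alpha$, in any ambient dimension. We prove that the first rate is optimal, and that methods which search all manifolds at a common weight vector lose a power of $P$ against it. A deterministic variant attains the optimal iteration count for every $D$ and $\alpha$.

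## 1 Introduction

When an object changes its pose or illumination, its feature vector traces out a manifold. A classifier that is invariant to such changes must satisfy a continuum of margin constraints. Chung, Cohen, Sompolinsky and Lee [1] treated this as a quadratic semi-infinite program (QSIP). Their algorithm $M_{CP}$ alternates between training a support vector machine (SVM) on finitely many points and looking for a manifold point that violates its margin. Their analysis resembles that of [2]. For $P$ manifolds of norm at most $L$ and slack penalty $C$, their main result (Theorem 9 and Corollary 10 of [1]) is the iteration bound

$$P\max\left(\frac{8CL^2}{\delta^2},\frac2\delta\right).$$

Every iteration may have to search all $P$ manifolds, and each search is an optimization problem of its own. The total number of searches is the cost that we study. Write

$$Y=CL^2/\delta .$$

Up to lower order terms, the one-slack method [3] uses $O(PY)$ rounds of $P$ searches. Block-coordinate Frank–Wolfe [4] and stochastic dual coordinate ascent [5] use $O(PY)$ single-manifold calls in total. To our knowledge this is the best previous bound that is independent of the ambient dimension. It cannot be improved for arbitrary bounded sets [7]. However, it makes no use of the fact that a data manifold has few degrees of freedom.

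We propose a sampled cutting plane algorithm, $M_{SCP}$, that does use this fact. Theorem 5 bounds its expected number of searches by

$$O\left(\min_{m\ge0}\Big\{\tau d_m^2+\Big(\tau\sum_{k<m}d_k^2\Big)^{1/2}\Big\}\right),\qquad \tau=\frac{PC}{\delta},$$

plus $P$ times logarithmic factors. Here $d_k$ is the error of the best approximation of the data by a $k$-dimensional subspace. The choice $m=0$ recovers $O(PY)$. For $D$-dimensional manifolds of smoothness $\alpha$, put $\gamma=D/(D+2\alpha)$. The leading terms are then as follows.

| Method | Total searches |
|---|---|
| $M_{CP}^{slack}$ [1] | $O(P^2Y/\delta)$ |
| Block-coordinate methods [4, 5] | $O(PY)$ |
| $M_{SCP}$, $D>2\alpha$ | $O(PY^{\gamma})$ |
| $M_{SCP}$, $D=2\alpha$ | $O(P\sqrt{Y\log Y})$ |
| $M_{SCP}$, $D<2\alpha$ | $O(P\sqrt Y)$ |
| Every algorithm (Theorem 10) | $\Omega(PY^{\gamma})$ |
| Every algorithm that searches all manifolds at a common weight vector (Theorem 10) | $\Omega(P^{1+\gamma}Y^{\gamma})$ |

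Other kinds of low-dimensional structure have been exploited before. Volumetric cutting planes [8] have bounds in terms of the ambient dimension, and the optimal joint dependence on dimension and accuracy was recently determined in [9]. These bounds count subgradients of the whole objective, each of which requires all $P$ manifolds. Dong et al. [10] count calls to single summands, assuming that each depends on a few known coordinates. Siegel and Xu [11] and Li and Siegel [12] showed that compactness of a dictionary accelerates greedy approximation by unconstrained linear combinations, with a search of the whole dictionary at each step.

Our construction borrows several ideas. Its subproblem is a regularized form of the method of inscribed ellipsoids [13], with the constraints and log-determinant objective of confidence-weighted learning and Gaussian margin machines [14, 15]. The reference cuts play a role similar to the snapshot in variance reduction [16]. The passage from a bound on violations to a bound on random trials follows Littlestone [17]. Threshold oracles were used for conditional gradient methods in [6]. The new ingredient is to keep one ellipsoid for each depth of violation, all with the same center. A cut then raises the objective in proportion to its depth, so that rare but deep violations pay for the time spent finding them.

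Section 2 defines the algorithm and proves its convergence. Section 3 evaluates the bound for ellipsoidal and smooth manifolds. Section 4 proves the lower bounds, and Section 5 discusses what remains open.

## 2 Sampled Cutting Plane Algorithm with Slack Variables

### 2.1 QSIP and Manifold Searches

Let $M_1,\dots,M_P\subset\mathbb R^N$ be compact sets whose points have norm at most $L$, with labels $y_p=\pm1$. Put $K_p=y_pM_p$ and $K=\bigcup_pK_p$. As in [1], given center points $x_p^c$ may be required to satisfy the margin without slack. Let

$$W=\{w:\ y_p\langle w,x_p^c\rangle\ge1\text{ for all }p\},$$

which we assume nonempty. If no centers are imposed, let $W=\mathbb R^N$. The problem is

$$F^\star=\min\ F(w,\xi)=\tfrac12\|w\|^2+C\sum_p\xi_p\quad\text{s.t.}\quad w\in W,\ \ \xi\ge0,\ \ \langle w,x\rangle+\xi_p\ge1\ \ \forall p,\ \forall x\in K_p. \tag{1}$$

For $0<\delta<1$, a **$\delta$-solution** is a feasible point of (1) with $F\le F^\star+PC\delta$. This is what $M_{CP}^{slack}$ delivers once $\delta$ is added to its final slacks.

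Let $w_c$ be the shortest vector in $W$, and put $R=1+L\|w_c\|$. Without centers, $R=1$. (The proof of the bound in [1] compares with $w=0$, so it applies as written to that case.)

A **search** takes an index $p$, a vector $w$ and a threshold $t$. It returns some $x\in K_p$ with $\langle w,x\rangle<t$, or reports that there is none. The returned point may be chosen adversarially. The algorithm knows $P,C,L,\delta$ and the centers, and learns about the manifolds only through searches. As in [1], finite convex programs are solved exactly.

The Kolmogorov widths of the data are

$$d_k=\min_{\dim Q\le k}\ \max_{x\in K}\operatorname{dist}(x,Q),\qquad k\ge0,$$

where $Q$ ranges over linear subspaces. We define

$$\Gamma(\tau)=\min_{m\ge0}\Big\{\tau d_m^2+\Big(\tau\sum_{k<m}d_k^2\Big)^{1/2}\Big\}.$$

Note that $\Gamma(\tau)\le\tau L^2$, and that $\Gamma(\lambda\tau)\le\sqrt\lambda\,\Gamma(\tau)$ for $0<\lambda\le1$.

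### 2.2 $M_{SCP}$ Algorithm

The algorithm keeps a finite working set $T$ of cuts $\langle w,x\rangle+\xi_p\ge b$. It contains the inequalities $\xi_p\ge0$, for which $x=0$ and $b=0$. All other cuts have $x\in K_p$ and $b=1$. Let $Z_T$ be the set of $(w,\xi)$ with $w\in W$ that satisfy these cuts, and let $F_T=\min_{Z_T}F$. Thus $F_T\le F^\star$.

The computation is divided into phases. A phase starts with a number $\varepsilon$ and a feasible point, the incumbent, whose value is at most $F_T+\varepsilon$. Its task is to halve $\varepsilon$.

**Reference cuts.** Let $F_0$ be the value of $F_T$ at the start of the phase. Take optimal Lagrange multipliers $\lambda_i\ge0$ for the cuts $(x_i,b_i)$ in this quadratic program. Stationarity in $\xi_p$ shows that the multipliers belonging to manifold $p$ sum to $C$. Let $(\bar x_p,\bar b_p)$ be the average of its cuts with weights $\lambda_i/C$, and put

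$$r_p=\langle w,\bar x_p\rangle+\xi_p-\bar b_p .$$

Then $\bar x_p\in\operatorname{conv}(K\cup\{0\})$. By strong duality, the minimum over $W$ of $\frac12\|w\|^2+C\sum_p(\bar b_p-\langle w,\bar x_p\rangle)$ is $F_0$. Since $T$ only grows, throughout the phase

$$r\ge0\quad\text{and}\quad F\ge F_0+C\sum_pr_p\qquad\text{on }Z_T. \tag{2}$$

Within the phase we use the coordinates $z=(w,r)\in\mathbb R^{N+P}$. In these coordinates, $F$ is $\frac12\|w\|^2$ plus an affine function.

**Levels.** Let $\Lambda=\lceil\log_2P\rceil$. For a parameter $0<\theta\le C/(16(\Lambda+1))$ and $l=0,\dots,\Lambda$, set

$$\eta=\frac{\varepsilon}{20PC},\qquad \eta_l=2^l\eta,\qquad \sigma_l^2=\theta\eta_l .$$

Level $l$ has a list $T_l$ of pairs $(p,x)$ whose cuts belong to $T$. It also has a positive definite matrix $\Sigma_l$ of order $N+P$. Write $\|a\|_\Sigma=\sqrt{a^\top\Sigma a}$, let $\Sigma_{ww}$ be the upper left $N\times N$ block, and put

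$$S_l(\Sigma)=\tfrac12\left(\operatorname{tr}\Sigma_{ww}-N-\log\det\Sigma\right)+P\log(\eta_l/\sigma_l).$$

In place of the SVM, the algorithm solves

$$\Psi=\min_{z\in Z_T,\ \Sigma_l\succ0}\ F(z)+\sum_{l=0}^\Lambda\sigma_l^2S_l(\Sigma_l) \tag{3}$$

subject to the following constraints at every level $l$:

$$\sigma_l\|(0,e_p)\|_{\Sigma_l}\le r_p+\eta_l\qquad\text{for all }p, \tag{4}$$

$$\sigma_l\|(x-\bar x_p,e_p)\|_{\Sigma_l}\le\langle w,x\rangle+\xi_p-1+2\eta_l\qquad\text{for all }(p,x)\in T_l. \tag{5}$$

This program is convex in $z$ and the matrices $\Sigma_l^{1/2}$. Both (4) and (5) have the form $\sigma_l\|a\|_{\Sigma_l}\le h(z)$, where $h$ is affine with gradient $a\neq0$.

**Probes.** To *probe* manifold $p$ at $(w,\xi)$, search it for a point with

$$\langle w,x\rangle+\xi_p<1-2\eta_l$$

for $l=0,1,\dots,\Lambda$ in turn, stopping at the first failure. If the first search fails, the *gain* is $g_p=0$. Otherwise the probe returns the last point found and its level $l$, and $g_p=2^l$.

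The gain does not depend on which points the searches return. A probe uses at most $1+g_p$ searches. If $g_p<2^\Lambda$, the last search failed, so the slack $\xi_p+(2+4g_p)\eta$ is feasible for all of $K_p$.

> **Algorithm 1: $M_{SCP}$.**
>
> 1. Set $T=\{\xi_p\ge0\}_{p\le P}$ and $\varepsilon=PCR$. The incumbent is $w=w_c$, $\xi_p=R$.
> 2. *(New phase.)* If $\varepsilon\le PC\delta$, return the incumbent. Otherwise compute the reference cuts and set $\theta=C/(16(\Lambda+1))$.
> 3. *(New run.)* Empty the lists $T_0,\dots,T_\Lambda$.
> 4. Solve (3) to obtain $(w,\xi)$. If $\Psi>F_T+\varepsilon/8$, halve $\theta$ and go to 3.
> 5. *(Audit.)* With probability $1/P$, probe the manifolds in order, abandoning the audit as soon as the gains sum to at least $P$. If it ends with $\sum_pg_p<P$, take $w$ with slacks $\xi_p+(2+4g_p)\eta$ as the incumbent, halve $\varepsilon$, and go to 2.
> 6. Probe one uniformly random manifold $p$. If a point $x$ is returned at level $l$, add its cut to $T$ and add $(p,x)$ to $T_l$. Go to 4.

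### 2.3 Convergence of $M_{SCP}$

We bound $\Psi$ from below, show that each cut increases it, and then bound it from above using the widths. The four lemmas hold for any number of levels.

**Lemma 1.** *The minimum in (3) is attained, and $\Psi\ge F_0$. If $\Psi\le F_T+\varepsilon/8$, the minimizer satisfies $F(z)\le F_T+\varepsilon/5$.*

*Proof.* The program is feasible, since for any $z\in Z_T$ we may take the matrices sufficiently small. At any feasible point, Hadamard's inequality and (4) give

$$S_l(\Sigma_l)\ge\frac12\sum_{i\le N}\big((\Sigma_l)_{ii}-1-\log(\Sigma_l)_{ii}\big)-\sum_p\log\Big(1+\frac{r_p}{\eta_l}\Big)\ge-\sum_p\frac{r_p}{\eta_l}. \tag{6}$$

By (2), the objective in (3) is therefore at least

$$F(z)-\theta(\Lambda+1)\sum_pr_p\ \ge\ F(z)-\tfrac1{16}\big(F(z)-F_0\big)\ \ge\ F_0. \tag{7}$$

On a sublevel set, (7) bounds $F$, and hence $w$ and $r$. Then (4) and (6) bound the diagonal entries of each $\Sigma_l$, and the objective bounds its determinant away from zero. Sublevel sets are thus compact, and the minimum is attained.

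Finally, $F_T\le F^\star\le F_0+\varepsilon$. If $\Psi\le F_T+\varepsilon/8$, then (7) gives

$$F(z)-F_T\le\frac\varepsilon8+\frac{F(z)-F_T+\varepsilon}{16},$$

which rearranges to $F(z)-F_T\le\varepsilon/5$. ∎

The next lemma replaces Theorem 9 of [1]. The increase is linear in the depth of the cut, and does not involve $L$.

**Lemma 2.** *A cut added at level $l$ in step 6 increases $\Psi$ by at least $2^l\theta\eta\log(9/8)$.*

*Proof.* Let $(z,(\Sigma_j))$ and $(z',(\Sigma_j'))$ be minimizers before and after the cut, with values $\Psi$ and $\Psi'$. Both are feasible for the old program. We construct a feasible point of the old program with center $\bar z=(z+z')/2$ and value at most

$$\tfrac12(\Psi+\Psi')-\tfrac12\sigma_l^2\log(9/8). \tag{8}$$

That value is at least $\Psi$, so this proves the lemma.

The center $\bar z$ lies in the old set $Z_T$, and

$$F(\bar z)=\tfrac12\big(F(z)+F(z')\big)-\tfrac18\|w'-w\|^2. \tag{9}$$

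For each level $j$, diagonalize the two matrices simultaneously:

$$\Sigma_j'=VV^\top,\qquad\Sigma_j=V\Omega^2V^\top,$$

with $\Omega$ diagonal and positive. Define

$$G_j=V\Omega V^\top,\qquad H_j=V\Big(\frac{I+\Omega}{2}\Big)^2V^\top.$$

Then $G_j\preceq H_j\preceq\frac12(\Sigma_j+\Sigma_j')$, and $\log\det G_j$ is the average of $\log\det\Sigma_j$ and $\log\det\Sigma_j'$. The Cauchy–Schwarz and triangle inequalities give

$$\|a\|_{G_j}^2\le\|a\|_{\Sigma_j}\|a\|_{\Sigma_j'},\qquad\|a\|_{H_j}\le\tfrac12\big(\|a\|_{\Sigma_j}+\|a\|_{\Sigma_j'}\big).$$

Hence either matrix satisfies the old level-$j$ constraints at $\bar z$. Moreover, $S_j(G_j)$ is at most the average of $S_j(\Sigma_j)$ and $S_j(\Sigma_j')$. We use $G_j$ at every level $j\ne l$. From now on, $V$ and $\Omega$ refer to level $l$.

**Case $\max_i\Omega_{ii}\ge2$.** Use $H_l$. We have

$$\tfrac12\log\frac{\det H_l}{\det G_l}=\sum_i\log\frac{1+\Omega_{ii}}{2\sqrt{\Omega_{ii}}}\ge\log\frac3{2\sqrt2}=\tfrac12\log\frac98 ,$$

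because every summand is nonnegative. The trace term is at most its average, so (8) follows.

**Case $\max_i\Omega_{ii}<2$.** Let $u=(z'-z)/(2\sigma_l)$ and use $G_l+uu^\top$. For an old level-$l$ constraint $(a,h)$,

$$\sigma_l^2\|a\|^2_{G_l+uu^\top}\le h(z)h(z')+\tfrac14\big(h(z')-h(z)\big)^2=h(\bar z)^2 .$$

Since $h(\bar z)\ge0$, the constraint holds.

For the new constraint $(a,h)$, the definition of a probe gives $h(z)<0$, whereas $h(z')\ge\sigma_l\|V^\top a\|$. Thus $\langle a,u\rangle\ge\frac12\|V^\top a\|$, which forces $\|V^{-1}u\|\ge\frac12$. Consequently $u^\top G_l^{-1}u\ge\frac18$, and

$$\log\det(G_l+uu^\top)\ge\log\det G_l+\log(9/8).$$

The term $uu^\top$ adds $\frac18\|w'-w\|^2$ to the objective through the trace. This cancels the last term of (9), and (8) follows. ∎

For the upper bound we need a matrix of large determinant in whose norm all the data are short. For $t>0$ define

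$$m_i=\#\{k\ge0:\ d_k^2>2^{i-1}t^2\},\qquad \mu(t)=\sum_{i\ge0}m_i .$$

**Lemma 3.** *There is a matrix $0\prec A\preceq I_N$ with $\|x\|_A\le t$ for all $x\in K$ and $-\frac12\log\det A\le\mu(t)$.*

*Proof.* Since $d_{m_i}^2\le2^{i-1}t^2$, there is an orthogonal projector $\Pi_i$ of rank $N-m_i$ with $\|\Pi_ix\|^2\le2^{i-1}t^2$ on $K$. Choose $j$ with $m_j=0$. Set $A_j=I$ and, for $i<j$,

$$A_i=\tfrac14A_{i+1}+\tfrac34\Pi_i .$$

Downward induction gives $0\prec A_i\preceq I$ and $\|x\|_{A_i}^2\le2^it^2$ on $K$. Since $A_{i+1}^{-1}\succeq I$,

$$\det A_i=4^{-N}\det A_{i+1}\,\det\big(I+3\Pi_iA_{i+1}^{-1}\Pi_i\big)\ge4^{-m_i}\det A_{i+1}.$$

Take $A=A_0$. ∎

**Lemma 4.** *Put $B=PC/\theta$, $\tau_\varepsilon=(PC)^2/\varepsilon$ and $t_0^2=B/(80\tau_\varepsilon)$. Then*

$$\Psi\le F_T+\frac{\varepsilon}{20B}\sum_{l=0}^\Lambda2^l\mu(2^{l/2}t_0). \tag{10}$$

*In particular, step 4 never halves $\theta$ when $B\ge160\,\Gamma(\tau_\varepsilon)$.*

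*Proof.* Let $z$ minimize $F$ over $Z_T$. Apply Lemma 3 with $t=\eta_l/(2\sigma_l)=2^{l/2}t_0$ to obtain a matrix $A^{(l)}$, and take

$$\Sigma_l=\operatorname{diag}\big(A^{(l)},(\eta_l/\sigma_l)^2I_P\big).$$

Constraint (4) holds because $r\ge0$. Since $\bar x_p\in\operatorname{conv}(K\cup\{0\})$, the left side of (5) is at most $2\sigma_lt+\eta_l=2\eta_l$. The right side is at least $2\eta_l$ because $z\in Z_T$. Also,

$$S_l(\Sigma_l)\le-\tfrac12\log\det A^{(l)}\le\mu(2^{l/2}t_0),\qquad\sigma_l^2=\frac{2^l\varepsilon}{20B}.$$

This proves (10).

Let $X_k=2d_k^2/t_0^2=160\tau_\varepsilon d_k^2/B$. Then $\mu(2^{l/2}t_0)$ counts the pairs $(i,k)$ with $2^{i+l}<X_k$. Grouping by $j=i+l$ gives

$$\sum_l2^l\mu(2^{l/2}t_0)\le\sum_k\ \sum_{j\ge0:\,2^j<X_k}2^{j+1}\le4\sum_{k:\,X_k>1}X_k .$$

Suppose $B\ge160\Gamma(\tau_\varepsilon)$, and let $m$ attain the minimum defining $\Gamma(\tau_\varepsilon)$. Then $X_k\le1$ for $k\ge m$, and

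$$\sum_{k<m}X_k\le160\,\Gamma(\tau_\varepsilon)^2/B\le B/160 .$$

Hence $\Psi\le F_T+\varepsilon/800$. ∎

**Theorem 5.** *$M_{SCP}$ terminates with probability one, and its output is always a $\delta$-solution of (1). The expected total number of searches is*

$$O\Big(\Gamma(PC/\delta)+P\log(2P)\log(2R/\delta)\Big),$$

*with an absolute constant. The same bound holds for the expected number of training examples added.*

*Proof.* The initial incumbent is feasible and has value $F_T+PCR$. Suppose an audit succeeds. Then every $g_p<P\le2^\Lambda$, so the new incumbent is feasible. By Lemma 1, its value is at most

$$F(z)+6PC\eta\le F_T+\frac\varepsilon5+\frac{3\varepsilon}{10}=F_T+\frac\varepsilon2 .$$

Thus every phase starts under the stated hypothesis, and the output is a $\delta$-solution.

Fix a phase, and consider a run with $B=PC/\theta$. Whenever the test in step 4 is passed, $\Psi$ lies in $[F_0,F_0+9\varepsilon/8]$. By Lemma 2, the gains of all cuts in the run except the last sum to at most

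$$\frac{9\varepsilon/8}{\theta\eta\log(9/8)}\le200B. \tag{11}$$

The last cut has gain at most $2^\Lambda<2P\le B$. The value of $B$ starts at $16P(\Lambda+1)$ and doubles from one run to the next. By Lemma 4 it never exceeds $\max\{16P(\Lambda+1),320\Gamma(\tau_\varepsilon)\}$. Therefore the total gain from step 6 during the phase is bounded by a deterministic quantity

$$g_{\max}=O\big(\Gamma(\tau_\varepsilon)+P\log(2P)\big).$$

Call each arrival at step 5 a *trial*. A trial is *good* if the gains at the current point satisfy $\sum_pg_p<P$. This property is determined before the random choices of the trial are made.

- A good trial ends the phase with conditional probability $1/P$. The expected number of good trials is therefore at most $P$.
- Any other trial reaches step 6, where its conditional expected gain is $\frac1P\sum_pg_p\ge1$. Summing over trials and using monotone convergence, the expected number of such trials is at most $g_{\max}$.

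An audit uses at most $2P+2^\Lambda\le4P$ searches, so audits cost at most four searches per trial in expectation. Step 6 costs at most one search plus its gain. The expected cost of the phase is thus at most $5(P+g_{\max})+g_{\max}$.

There are $\lceil\log_2(R/\delta)\rceil$ phases. In the last one $\tau_\varepsilon\le PC/\delta$, and each earlier phase has half the value of $\tau_\varepsilon$ of its successor. Since $\Gamma(2^{-j}\tau)\le2^{-j/2}\Gamma(\tau)$, the terms $\Gamma(\tau_\varepsilon)$ sum to $O(\Gamma(PC/\delta))$. Finally, each added example comes from a search. ∎

## 3 Examples

### 3.1 Ellipsoidal Manifolds

The $L_q$ ellipsoids used in [1] each lie in an affine subspace of dimension $D$. Hence $d_{P(D+1)}=0$, and

$$\Gamma(PC/\delta)\le P\sqrt{(D+1)Y}.$$

The algorithm attains this bound without being given the subspaces. Similarly, arbitrary manifolds in $\mathbb R^N$ satisfy $\Gamma(PC/\delta)\le\sqrt{NPY}$.

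### 3.2 Smooth Manifolds

Write $\alpha=j+\beta$ with $j\ge0$ an integer and $0<\beta\le1$. Call a manifold **$(D,\alpha,L)$-smooth** if it is the image of a compact subset of $[0,1]^D$ under a map $[0,1]^D\to\mathbb R^N$ with the following properties:

- The map and its partial derivatives up to order $j$ have norm at most $L$.
- The derivatives of order $j$ are $\beta$-Hölder with constant $L$.

Thus $\alpha=1$ describes Lipschitz manifolds. In statements about this class, constants may depend on $D$ and $\alpha$, but on nothing else.

Divide the cube into $q^D$ equal subcubes. On each, the Taylor polynomial of degree $j$ has error $O(Lq^{-\alpha})$, and its coefficients span at most $\binom{D+j}{j}$ dimensions. Collecting these coefficients over all subcubes and all manifolds gives

$$d_k\le cL\min\Big\{1,\Big(\frac P{k+1}\Big)^{\alpha/D}\Big\}. \tag{12}$$

**Corollary 6.** *For $(D,\alpha,L)$-smooth manifolds and $Y\ge2$, the expected number of searches made by $M_{SCP}$ is $O(P\log(2P)\log(2R/\delta))$ plus*

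$$O(PY^{\gamma})\ \text{ if }D>2\alpha,\qquad O(P\sqrt{Y\log Y})\ \text{ if }D=2\alpha,\qquad O(P\sqrt Y)\ \text{ if }D<2\alpha .$$

*Proof.* Take $m=\lceil PY^\gamma\rceil$ and $\tau=PC/\delta=PY/L^2$. By (12), $\tau d_m^2=O(PY^\gamma)$. The sum $\sum_{k<m}d_k^2$ is at most a constant times $PL^2Y^{2\gamma-1}$, $PL^2\log Y$ or $PL^2$ in the three respective cases. Apply Theorem 5. ∎

For example, six-parameter Lipschitz families have leading term $PY^{3/4}$.

We can also count iterations as in [1], where one oracle call returns a violating point from any manifold or certifies that none exists. A single level then suffices.

**Corollary 7.** *For $(D,\alpha,L)$-smooth manifolds, a deterministic algorithm finds a $\delta$-solution with $O(PY^\gamma+P\log(2R/\delta))$ such calls, for every $D$ and $\alpha$.*

*Proof.* Set $\Lambda=0$, and replace steps 5 and 6 by one call asking for a violation greater than $2\eta$. If a point is returned, add it at level zero and go to step 4. Otherwise the slacks $\xi_p+2\eta$ are feasible, and Lemma 1 shows that the phase can end.

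By (12), $\mu(t)=O(P(L/t)^{D/\alpha})$. Hence $\mu(t_0)\le B$ once $B$ exceeds a constant times $P(\tau_\varepsilon L^2/P)^\gamma$. From then on, (10) shows that $\theta$ is not halved. By (11), the phase uses $O(P+P(\tau_\varepsilon L^2/P)^\gamma)$ calls. Summing over phases proves the claim. ∎

## 4 Lower Bounds

We prove the lower bounds for a more informative oracle. A **strong call** specifies $w$ and thresholds $t_1,\dots,t_P\in\mathbb R\cup\{-\infty\}$. It returns a pair $(p,x)$ with $x\in K_p$ that maximizes $t_p-\langle w,x\rangle$, provided the maximum is positive. Otherwise it reports that there is no violation. One strong call can simulate a search, an exact linear minimization over one manifold, or an oracle call of $M_{CP}^{slack}$.

The construction hides independent signs, a standard device in oracle lower bounds [18, 19]. Throughout this section,

$$\delta\le1/100,\qquad\tau=PC/\delta,\qquad\kappa=(PC)^{-1/2},\qquad a=160\delta .$$

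Algorithms may be randomized, and must output a $\delta$-solution with probability at least $4/5$.

Let $u_1,\dots,u_m$ be linearly independent vectors whose Gram matrix $G$ satisfies

$$160^2\operatorname{tr}G^{-1}\le\tau. \tag{13}$$

For independent uniform signs $\zeta_i$, add one coordinate and put

$$x_0=(\kappa,0),\qquad x_i=\big(\kappa(1-a),\zeta_iu_i\big).$$

Let the index sets $I_1,\dots,I_P$ either all equal $\{1,\dots,m\}$, or partition it into equal parts. Let $M_p$ be any compact set that contains $\{x_0\}\cup\{x_i:i\in I_p\}$ and lies in the convex hull of these points. All labels are $+1$. The centers are either absent or equal to $x_0$.

**Lemma 8.** *For a suitable rule of breaking ties, every algorithm makes more than $m/64$ strong calls in expectation on this family.*

*Proof.* The oracle reveals signs only when needed. At a call, it computes the violation $t_p-\langle w,x\rangle$ for each manifold's known points, and for both possible versions of each of its unrevealed points.

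- If no value is positive, it reports no violation.
- If a known point attains the largest value, it returns that point.
- Otherwise it reveals the sign of a candidate attaining the largest value, and repeats.

These answers are valid, since a linear function is maximized on $M_p$ at one of the listed points. Unrevealed signs remain independent and uniform. Each revelation ends the call with conditional probability at least $1/2$, so the expected number of revealed signs is at most twice the expected number of calls.

Let $v^\star$ be the shortest vector with $\langle v^\star,u_i\rangle=a\zeta_i$ for all $i$. The weight $(1/\kappa,v^\star)$ is feasible with zero slack. By (13),

$$\mathbb E\,\kappa^2\|v^\star\|^2=\kappa^2a^2\operatorname{tr}G^{-1}\le\delta .$$

Thus $\kappa^2F^\star\le\frac12+8\delta$ with probability at least $15/16$.

Write the output weight as $w=(\omega/\kappa,v)$, and define

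$$\phi_p=\max\Big\{0,\ \max_{i\in I_p}\big(\omega a-\zeta_i\langle v,u_i\rangle\big)\Big\}.$$

Feasibility requires $\xi_p\ge1-\omega+\phi_p$. Since $\kappa^2C=1/P$, this implies

$$\kappa^2F\ge\tfrac12+\tfrac12(\omega-1)^2+\frac1P\sum_p\phi_p .$$

On the event above, every $\delta$-solution therefore satisfies

$$\omega\ge\tfrac12\quad\text{and}\quad\frac1P\sum_p\phi_p\le9\delta. \tag{14}$$

Suppose the expected number of calls is at most $m/64$. With probability at least $15/16$, half or more of the signs stay hidden. Then at least half of the manifolds contain a hidden sign. Condition on the revealed signs and the output, and suppose $\omega\ge\frac12$.

Each such manifold has $\phi_p\ge80\delta$ with probability at least $1/2$. The fraction of them for which this occurs lies in $[0,1]$ and has mean at least $1/2$. It is therefore at least $1/4$ with probability at least $1/3$. In that case $\frac1P\sum_p\phi_p\ge10\delta$.

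So (14) fails with probability at least $5/16$, and the algorithm fails with probability at least $5/16-1/16>1/5$. This is a contradiction. ∎

The first consequence applies to data of any prescribed shape.

**Theorem 9.** *Let $K$ be any compact set, with widths $d_k$. On instances contained in $[-\kappa,\kappa]\times\operatorname{conv}(K\cup-K)$, every algorithm needs at least*

$$c\min_{m\ge0}\,(m+\tau d_m^2)-1$$

*strong calls in expectation in the worst case, where $c>0$ is absolute.*

*Proof.* Let $m$ be the largest positive integer with $160^2m\le\tau d_{m-1}^2$, or let $m=0$ if there is none. Then $m+\tau d_m^2<m+160^2(m+1)$, so it suffices to prove a lower bound of $m/64$. We may assume $m\ge1$.

Choose $u_1,\dots,u_m\in K$ to maximize $\det G$. By maximality, $u_i$ is a point of $K$ farthest from the span of the other $m-1$ vectors. That distance is at least $d_{m-1}$, and its inverse square is $(G^{-1})_{ii}$. Hence $\operatorname{tr}G^{-1}\le m/d_{m-1}^2$, and (13) holds. Apply Lemma 8 with identical manifolds. They lie in the stated set because $|1-a|\le1$. ∎

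The enlarged set has zeroth width at most $d_0+\kappa$ and $(k+1)$-st width at most $d_k$. For $\kappa\le d_0$, this increases $\Gamma$ by a factor of at most four. Theorem 9 then matches the leading term of Theorem 5 whenever $\sum_{k<m}d_k^2=O(md_m^2)$ at the minimizing $m$.

Call an algorithm **synchronous** if it works in rounds, each of which searches all $P$ manifolds at a common weight vector. Exact minimization over each manifold is also allowed in a round.

**Theorem 10.** *Suppose $PCL^2\ge4$ and $Y\ge Y_0(D,\alpha)$. For $(D,\alpha,L)$-smooth manifolds in sufficiently large ambient dimension, the following worst-case bounds hold in expectation.*

1. *Every algorithm needs $\Omega(PY^\gamma)$ strong calls.*
2. *Every synchronous algorithm needs $\Omega((PY)^\gamma)$ rounds, and hence $\Omega(P^{1+\gamma}Y^\gamma)$ searches.*

*Proof.* Let $n=P$ for the first claim and $n=1$ for the second. For an integer $q\ge1$, take $m=nq^D$ orthogonal vectors $u_i$ of length $\rho=c_1Lq^{-\alpha}$. Use disjoint sets $I_p$ when $n=P$, and identical sets when $n=1$. In both cases $|I_p|=q^D$.

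Since $\operatorname{tr}G^{-1}=m/\rho^2$, condition (13) holds for

$$q=\big\lfloor c_2(PY/n)^{1/(D+2\alpha)}\big\rfloor$$

with $c_2$ sufficiently small in terms of $c_1$. Choose $Y_0$ so that $q\ge1$. Condition (13) also gives $\kappa^2a^2=160^2\delta/\tau\le\rho^2$, so $\|x_i-x_0\|\le2\rho$.

Fix a smooth bump function with values in $[0,1]$ and maximum one, supported inside the unit cube. Place a rescaled copy $\chi_i$ in each of the $q^D$ subcubes, and define

$$M_p(s)=x_0+\sum_{i\in I_p}\chi_i(s)(x_i-x_0),\qquad s\in[0,1]^D .$$

The supports are disjoint, so the image has the form required in Lemma 8. Derivatives of order $1\le k\le j$ are $O(\rho q^k)$, and those of order $j$ have $\beta$-Hölder constant $O(\rho q^\alpha)$. Since $\kappa\le L/2$, a sufficiently small $c_1$ makes the manifold $(D,\alpha,L)$-smooth.

Lemma 8 now gives $\Omega(n(PY/n)^\gamma)$ strong calls. For $n=P$ this is the first claim. For $n=1$ the manifolds coincide, so one exact minimization answers an entire round. This gives the second claim. ∎

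## 5 Discussion

We have replaced the $P/\delta^2$ iteration bound of [1] with a bound on the total number of single-manifold searches that adapts to the geometry of the data. For smooth manifolds it improves the exponent of the block-coordinate bound $O(PY)$, for every $D$ and $\alpha$. When $D>2\alpha$ and $Y^\gamma$ dominates $\log(2P)\log(2R/\delta)$, Corollary 6 and Theorem 10 determine the optimal number of searches as $\Theta(PY^\gamma)$. In the oracle model of [1], Corollary 7 attains the optimal leading term without any restriction on $D$ and $\alpha$.

For $D\le2\alpha$, a gap remains between our search bound and the lower bound $PY^\gamma$. We also do not know whether the factor $\log(2P)$ in the additive term is necessary. The sampling argument relies on the objective being a sum over manifolds, and does not give a corresponding result for the hard margin problem.

Our bounds concern oracle calls. Program (3) involves $O(\log 2P)$ matrices and is more expensive than an SVM, and we have not evaluated the method experimentally. A cheap incremental solver for (3) would be the natural next step, especially for applications in which each search requires optimizing through a deep network.

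## References

[1] S. Chung, U. Cohen, H. Sompolinsky, D. D. Lee. Learning data manifolds with a cutting plane method. arXiv:1705.09944, 2017.

[2] I. Tsochantaridis, T. Joachims, T. Hofmann, Y. Altun. Large margin methods for structured and interdependent output variables. *JMLR*, 2005.

[3] T. Joachims, T. Finley, C.-N. Yu. Cutting-plane training of structural SVMs. *Machine Learning*, 2009.

[4] S. Lacoste-Julien, M. Jaggi, M. Schmidt, P. Pletscher. Block-coordinate Frank–Wolfe optimization for structural SVMs. *ICML*, 2013.

[5] S. Shalev-Shwartz, T. Zhang. Stochastic dual coordinate ascent methods for regularized loss minimization. *JMLR*, 2013.

[6] G. Braun, S. Pokutta, D. Zink. Lazifying conditional gradient algorithms. arXiv:1610.05120.

[7] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. *NIPS*, 2016.

[8] P. M. Vaidya. A new algorithm for minimizing convex functions over convex sets. *Mathematical Programming*, 1996.

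[9] M. Obozov, A. Gasnikov. Optimal oracle complexity across all dimensions with quadratic work per iteration. arXiv:2612.37288, 2026.

[10] S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan, G. Ye. Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. arXiv:2208.03811.

[11] J. W. Siegel, J. Xu. Optimal convergence rates for the orthogonal greedy algorithm. arXiv:2106.15000.

[12] Y. Li, J. W. Siegel. Entropy-based convergence rates of greedy algorithms. arXiv:2304.13332.

[13] S. P. Tarasov, L. G. Khachiyan, I. I. Erlikh. The method of inscribed ellipsoids. *Soviet Mathematics Doklady*, 1988.

[14] K. Crammer, M. Dredze, F. Pereira. Exact convex confidence-weighted learning. *NIPS*, 2008.

[15] K. Crammer, M. Mohri, F. Pereira. Gaussian margin machines. *AISTATS*, 2009.

[16] R. Johnson, T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NIPS*, 2013.

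[17] N. Littlestone. From on-line to batch learning. *COLT*, 1989.

[18] G. Braun, C. Guzmán, S. Pokutta. Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory. *IEEE Transactions on Information Theory*, 2017.

[19] K. Sridharan. Learning from an optimization viewpoint. arXiv:1204.4145.
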